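# Deterministic Mean-Risk Equilibria in a Stable Lévy Market: Short Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Fießinger and Stadje on time-consistent mean-risk allocation in an α-stable Lévy market. In discrete time, a deterministic Nash subgame equilibrium exists for bounded positions, and for unbounded ones under non-degeneracy and growth conditions. For α > 1 it is unique under strict concavity, given non-degenerate noise and a sign condition on the risk measure. The proof needs one characteristic function and two tangent lines. We also reprove their convergence results for vanishing step size. In particular, for a linear reward and a power of a deviation measure, under conditions on the constraint set, convergence to a continuous-time equilibrium follows from compactness of a sequence of scalar functions. Some of the printed hypotheses need repair, as we show by counterexamples.

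## 1 Introduction

The subject of this paper is the allocation problem
$$
V(t,x)=\sup_{u\in\mathcal A_{t,x}}J(t,x,u),\qquad J(t,x,u)=\mathbb E_{t,x}\big[\mathcal T(X_T^u-xe^{r(T-t)})\big]-\lambda_tF\big(\rho_{t,x}(X_T^u-xe^{r(T-t)})\big), \tag{1.1}
$$
introduced by Fießinger and Stadje [FS]. The wealth $X^u$ is driven by an α-stable Lévy process, and $\mathcal A_{t,x}$ consists of the strategies that the investor will not revise later. The reward $\mathcal T\in C^1(\mathbb R)$ is non-decreasing and concave, the penalty $F\in C^1(\mathbb R)$ is non-decreasing and convex, and $\lambda:[0,T]\to(0,\infty)$ is continuous. The risk measure $\rho$ is law-invariant, positively homogeneous, and cash- or shift-invariant. No convexity or continuity of $\rho$ is required.

The main theorem of [FS], Theorem 4.4, says that in discrete time (1.1) has a deterministic solution, which is unique under strict concavity if $\alpha>1$. Their Theorems 5.8, 5.9 and 5.13 pass to continuous time under further assumptions. We prove these results as Theorems 4.2, 5.3 and 5.5. From [FS] we keep the backward induction and the observation that deterministic gains form a location-scale family. Two changes remove most of the remaining work.

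First, *compactness comes from the reward*. In [FS], large positions are excluded by weighing the penalty against the reward over the whole horizon. This takes a second induction and a quantitative estimate on spherical caps, and the proof rests on eight auxiliary results in all. We use instead that, in the unbounded setting, any non-constant reward has expectation tending to $-\infty$ as the position grows. Two short lemmas then suffice, and $\lambda$ need not be constant.

Second, *the controls need not be shown to be equicontinuous*. In [FS], equicontinuity is obtained by differentiating the first-order conditions implicitly in each parameter and bounding the solutions of the resulting linear systems. We apply the Arzelà-Ascoli theorem to the accumulated scale of the gain, which is Lipschitz because it is the integral of a bounded function. One limit in the one-period optimality inequality then gives convergence, continuity and the equilibrium property together. No verification theorem or smoothness of the coefficients is needed.

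Read literally, the statements in [FS] fail in some cases, so our hypotheses cannot be identical to theirs. Existence needs a corrected bound on the drift and a sign condition. Uniqueness needs non-degeneracy and a sign condition. Uniform convergence at the terminal date needs a condition that holds for the boxes treated in their proof. Appendix A lists every difference and gives counterexamples.

The game-theoretic treatment of time-inconsistency goes back to Strotz [St]; see Ekeland and Lazrak [EL], Basak and Chabakauri [BC], and Björk and Murgoci [BM]. Obtaining an optimal portfolio from the asymptotic slopes of a concave utility is classical; see Bertsekas [Be] or Föllmer and Schied [FöS, Section 3.1]. In Brownian markets, Liang, Xia and Yuan [LXY] and Liang, Wang and Xia [LWX] describe deterministic equilibria through the accumulated variance, and our Lemma 5.2 is the stable analogue of [LWX, Theorem 3.4]. Limits of discrete equilibria are studied for mean-variance criteria by Czichowsky [Cz] and Bensoussan et al. [BWYY], and for smooth uniformly elliptic diffusions by Desmettre [De]. These works do not cover (1.1), and we know of no earlier proof of the results below other than that of [FS].

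Sections 2 and 3 describe the noise and the market. Section 4 proves the main theorem, and Section 5 treats continuous time.

## 2 Basics on α-stable Lévy processes

Let $\alpha\in(0,2]\setminus\{1\}$. The $d$-dimensional process $L$ generates the filtration $(\mathcal F_t)$ and has independent increments with $\mathbb E\,e^{i\xi^\top(L_t-L_s)}=\exp(-\int_s^t\psi_\tau(\xi)\,d\tau)$, where
$$
\psi_t(\xi)=\begin{cases}c_\alpha\int_{\mathbb S}|\xi^\top z|^\alpha\big(1-i\tan\frac{\pi\alpha}2\operatorname{sign}(\xi^\top z)\big)\,\tilde\sigma(dz),&\alpha<2,\\[2pt] c_2\,\xi^\top R_t\xi,&\alpha=2.\end{cases}\tag{2.1}
$$
Here $c_\alpha>0$, $c_2=\frac12$, $\tilde\sigma$ is a probability measure on the unit sphere $\mathbb S$, and $R_t$ is a continuous, deterministic, positive definite correlation matrix. We call $L$ *non-degenerate* if $\alpha=2$ or the support of $\tilde\sigma$ spans $\mathbb R^d$.

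For deterministic $h\in\mathcal L^\alpha((0,T];\mathbb R^d)$,
$$
\mathbb E\exp\Big(i\int_t^Th_s^\top dL_s\Big)=\exp\Big(-\int_t^T\psi_s(h_s)\,ds\Big).\tag{2.2}
$$
For step functions, this is independence of the increments. Since $|\psi_s(\xi)|\le C|\xi|^\alpha$, the integrals of step functions tending to $h$ in $\mathcal L^\alpha$ converge in probability, and both sides pass to the limit.

For $\eta\in[-1,1]$, let $Z$ have characteristic function $e^{-\chi}$, where
$$
\chi(\theta)=c_\alpha|\theta|^\alpha\big(1-i\eta\tan\tfrac{\pi\alpha}2\operatorname{sign}\theta\big).
$$
We use two standard facts: if $\alpha>1$, then $\mathbb EZ=0$ and the support of $Z$ is $\mathbb R$. See [ST, Section 1.2] and [Sa, Section 24].

## 3 Model setup and definitions

### 3.1 The market

The drift $\mu_t\in\mathbb R^d$ and the volatility matrix $\sigma_t$ are deterministic and continuous. The matrix $\sigma_t$ is symmetric and positive definite with non-negative entries. The amounts $u_t$ invested in the risky assets lie in a non-empty closed convex set $\mathcal V\subset\mathbb R^d$, and
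$$
dX_t^u=\big(rX_t^u+u_t^\top(\mu_t-r\mathbf 1)\big)dt+u_t^\top\sigma_t\,dL_t .
$$
Put $b_t=e^{r(T-t)}(\mu_t-r\mathbf 1)$ and $\Sigma_t=e^{r(T-t)}\sigma_t$. By the product rule, the gain in (1.1) is
$$
G_t(u):=X_T^u-X_t^ue^{r(T-t)}=\int_t^Tb_s^\top u_s\,ds+\int_t^T(\Sigma_su_s)^\top dL_s.\tag{3.1}
$$

**Assumption 1.** One of the following holds, and it fixes the parameter $\eta$ of $Z$.

- (a) $L$ is symmetric, which includes $\alpha=2$. Then $\eta=0$.
- (b) $\mathcal V\subset\mathbb R^d_{\ge0}$, and $\tilde\sigma$ is carried by $\mathbb R^d_{\ge0}$ or by $\mathbb R^d_{\le0}$. Then $\eta=1$ or $\eta=-1$, respectively.
- (c) $d=1$, $\alpha<2$ and $\mathcal V\subset\mathbb R_{\ge0}$. Then $\eta=\tilde\sigma(\{1\})-\tilde\sigma(\{-1\})$.

For $v\in\mathbb R^d$ and deterministic $u\in\mathcal L^\alpha$, define
$$
q_t(v)=c_\alpha^{-1}\operatorname{Re}\psi_t(\Sigma_tv),\qquad m_t(u)=\int_t^Tb_s^\top u_s\,ds,\qquad w_t(u)=\Big(\int_t^Tq_s(u_s)\,ds\Big)^{1/\alpha}.
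$$
For $\alpha<1$, only piecewise constant $u$ will occur.

Let $\alpha>1$. By (2.1), $w_t(u)$ is the $\mathcal L^\alpha$-norm of a linear image of $u$, so $w_t$ is a continuous seminorm. If $L$ is non-degenerate, this linear map is injective on strategies on $(t,T]$. Then $q_t$ is strictly convex, and equality holds in the triangle inequality for $w_t$ only if one strategy is a non-negative multiple of the other. In this case, compactness of $[0,T]\times\mathbb S$ also gives $q_t(v)\ge\varepsilon_0|v|^\alpha$ for some $\varepsilon_0>0$. Hölder's inequality then yields a constant $C_0$ such that, for every interval $I\subset[0,T]$,
$$
\Big|\int_Ib_s^\top u_s\,ds\Big|\le C_0|I|^{1-1/\alpha}\Big(\int_Iq_s(u_s)\,ds\Big)^{1/\alpha}.\tag{3.2}
$$

### 3.2 Risk measures

The value $\rho(Y)\in\mathbb R\cup\{\infty\}$ depends only on the law of $Y$, and
$$
\rho(m+wY)=w\rho(Y)-\kappa m\qquad(m\in\mathbb R,\ w\ge0).
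$$
Here $\kappa=1$ if $\rho$ is cash-invariant and $\kappa=0$ if it is shift-invariant. In (1.1), $\rho_{t,x}$ is $\rho$ applied to the conditional law given $X^u_t=x$.

**Assumption 2.** The number $\varrho:=\rho(Z)$ is finite, and $\mathbb E|\mathcal T(m+wZ)|<\infty$ for all $m\in\mathbb R$ and $w>0$.

Assumptions 1 and 2 are Assumptions 1–3 of [FS] and hold throughout.

## 4 Analysis of (1.1) in discrete time

### 4.1 The model and Nash equilibria

Let $t_n=nT/N$ and $I_n=(t_n,t_{n+1}]$ for $0\le n<N$. A strategy holds a position $u_n(X_{t_n})\in\mathcal V$ during $I_n$.

**Definition 4.1.** A strategy $\hat u$ is an *equilibrium* if, for all $n$ and $x$, the position $\hat u_n(x)$ maximizes $J(t_n,x,u^v)$ over $v\in\mathcal V$. Here $u^v$ holds $v$ during $I_n$ and follows $\hat u$ afterwards.

This is what it means for $\hat u$ to attain the supremum in (1.1).

If $\alpha>1$ and $L$ is non-degenerate, let $K$ be the largest one-period ratio of mean to scale:
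$$
K=\max_n\sup_{v\ne0}\frac{\big|\int_{I_n}b_s^\top v\,ds\big|}{\big(\int_{I_n}q_s(v)\,ds\big)^{1/\alpha}}\ \le\ C_0(T/N)^{1-1/\alpha}.\tag{4.1}
$$
For existence we need one of two alternatives.

**Assumption 3a.** $\mathcal V$ is bounded.

**Assumption 3b.** $\alpha>1$, $L$ is non-degenerate, $\mathcal T'(\infty)=0$, and one of the following holds:

- (i) $\rho$ is shift-invariant and $\varrho\ge0$;
- (ii) $\rho$ is cash-invariant and $\varrho>K$;
- (iii) $F$ is bounded below and $\mathcal T$ is not constant.

By (4.1), the inequality in (ii) holds on all fine grids as soon as $\varrho>0$.

### 4.2 Properties of the equilibrium

**Theorem 4.2.**

1. *Under Assumption 3a or 3b, a deterministic equilibrium exists.*
2. *Let in addition $\alpha>1$ and let $L$ be non-degenerate. There is no other equilibrium, deterministic or not, if*
   - *$\mathcal T$ is strictly concave and $\varrho\ge0$, or*
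   - *$F$ is strictly convex and $\varrho>0$, where for constant $\mathcal T$ we require $\varrho>\kappa K$.*

The proof uses two lemmas.

**Lemma 4.3.** *For a deterministic $\mathcal V$-valued strategy $u$, the gain $G_t(u)$ has the law of $m_t(u)+w_t(u)Z$. Moreover,*
$$
J(t,x,u)=\Phi_t\big(m_t(u),w_t(u)\big),\qquad\Phi_t(m,w):=\mathbb E\,\mathcal T(m+wZ)-\lambda_tF(\varrho w-\kappa m),
$$
*and $\Phi_t$ is continuous on $\mathbb R\times[0,\infty)$.*

*Proof.* For $v\in\mathcal V$ and $\theta\in\mathbb R$ we have $\psi_s(\theta\Sigma_sv)=q_s(v)\chi(\theta)$. Indeed, under Assumption 1(a) both sides are real. Under (b) or (c), the vector $\Sigma_sv$ has non-negative entries, so the sign term in (2.1) contributes the factor $\eta\operatorname{sign}\theta$. By (3.1) and (2.2),
$$
\mathbb E\,e^{i\theta G_t(u)}=\exp\big(i\theta m_t(u)-w_t(u)^\alpha\chi(\theta)\big),
$$
which identifies the law. The gain is independent of $\mathcal F_t$, so the formula for $J$ follows.

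If $|m|,w\le M$, then $m+wZ$ lies between the least and the greatest of the four numbers $\pm M$ and $\pm M+MZ$. As $\mathcal T$ is monotone, Assumption 2 and dominated convergence give continuity. ∎

**Lemma 4.4.** *Let $\alpha>1$, and let $\mathcal T$ be non-constant with $\mathcal T'(\infty)=0$. Then, for all $a,k\in\mathbb R$, we have $\mathbb E\,\mathcal T(a+w(k+Z))\to-\infty$ as $w\to\infty$.*

*Proof.* The function $\mathcal T$ lies below a tangent of some slope $\gamma>0$, and below tangents of arbitrarily small slope $\varepsilon\ge0$. Thus $\mathcal T(a+y)\le C_\varepsilon+\varepsilon y^+-\gamma y^-$, and
$$
\mathbb E\,\mathcal T(a+w(k+Z))\le C_\varepsilon+w\big(\varepsilon\,\mathbb E(k+Z)^+-\gamma\,\mathbb E(k+Z)^-\big).
$$
Since $Z$ is integrable and unbounded below, the bracket is negative for small $\varepsilon$. ∎

*Proof of Theorem 4.2.* We go backward in $n$. Suppose deterministic positions $\hat u$ have been chosen after $t_{n+1}$, and put $\bar m=m_{t_{n+1}}(\hat u)$. Write $G(v)$, $m(v)$ and $w(v)$ for $G_{t_n}(u^v)$, $m_{t_n}(u^v)$ and $w_{t_n}(u^v)$. By Lemma 4.3, the investor at $t_n$ maximizes
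$$
f(v)=U(v)-\lambda_{t_n}F(D(v)),\qquad U(v)=\mathbb E\,\mathcal T(G(v)),\qquad D(v)=\varrho w(v)-\kappa m(v).
$$
This function is continuous and does not involve $x$. It therefore suffices to show that $f$ has a maximizer on $\mathcal V$ and, for part 2, only one.

*Existence.* Under Assumption 3a, the set $\mathcal V$ is compact. Under Assumption 3b, let $|v|\to\infty$ in $\mathcal V$. Then $w(v)\to\infty$ and $m(v)\le\bar m+Kw(v)$, so
$$
U(v)\le\mathbb E\,\mathcal T\big(\bar m+w(v)(K+Z)\big),\qquad D(v)\ge(\varrho-\kappa K)w(v)-\kappa\bar m.
$$
By Lemma 4.4, $U$ tends to $-\infty$ unless $\mathcal T$ is constant. In case (iii), this gives $f\to-\infty$. In cases (i) and (ii), $D$ vanishes identically or tends to $+\infty$. So in every case, for fixed $v_*\in\mathcal V$, we have $f(v)\le f(v_*)$ outside a ball, and the maximum is attained.

*Uniqueness.* Suppose $v_0\ne v_1$ are maximizers, with midpoint $\bar v$. Since $G$ and $m$ are affine, $w$ is convex and $\varrho\ge0$, both $U$ and $-F\circ D$ are concave. Neither midpoint inequality can be strict. For $U$, this means that $\mathcal T$ is almost surely affine between $G(v_0)$ and $G(v_1)$. Hence
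$$
\mathcal T'(G(v_0))=\mathcal T'(G(v_1))\quad\text{a.s.}\tag{4.2}
$$
By (2.2) and non-degeneracy, $G(v_1)-G(v_0)$ is not almost surely zero. So (4.2) is impossible if $\mathcal T$ is strictly concave.

Now let $F$ be strictly convex, hence strictly increasing. Equality for $F\circ D$ forces $D(v_0)=D(\bar v)=D(v_1)$. As $\varrho>0$, equality then holds in the triangle inequality for $w_{t_n}$. After relabelling, $u^{v_0}=\theta u^{v_1}$ on $(t_n,T]$ with $0\le\theta<1$. In particular, $\hat u$ vanishes after $t_{n+1}$, and $D(v_1)=D(v_0)=\theta D(v_1)$. Thus $D(v_1)=0$, that is,
$$
\kappa\,m(v_1)=\varrho\,w(v_1)>0 .
$$
This gives $\varrho\le\kappa K$. Since $G(v_1)$ has full support, (4.2) gives $\mathcal T'(y)=\mathcal T'(\theta y)$ for all $y$, and iterating yields $\mathcal T'\equiv\mathcal T'(0)$. Finally, $0=f(v_1)-f(v_0)=(1-\theta)\mathcal T'(0)m(v_1)$, so $\mathcal T$ is constant. This is the excluded case. ∎

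**Remark 4.5.** The proof also covers positions that depend on the whole past. Given $\mathcal F_{t_n}$, such a position is a constant $v$, and its value is $f(v)$.

## 5 Analysis in continuous time

In this section $\alpha>1$, and we write $y_t(u)=w_t(u)^\alpha=\int_t^Tq_s(u_s)\,ds$. Discrete strategies are extended to $t=0$ by their first value.

### 5.1 Nash equilibria

**Definition 5.1.** Let $u^{h,v}$ equal $v$ on $(t,t+h]$ and $\hat u$ afterwards. Then $\hat u$ is a *continuous-time equilibrium* if
$$
\liminf_{h\downarrow0}\ h^{-1}\big(J(t,x,\hat u)-J(t,x,u^{h,v})\big)\ge0\qquad\text{for all }t<T,\ x\in\mathbb R,\ v\in\mathcal V.
$$

**Lemma 5.2.** *Let $\hat u$ be a deterministic strategy that is continuous on $[0,T)$. Suppose that, for each $t<T$, the map $(m,y)\mapsto\Phi_t(m,y^{1/\alpha})$ on $\mathbb R\times[0,\infty)$ is differentiable at $(m_t(\hat u),y_t(\hat u))$, with gradient $(A_t,B_t)$. Then $\hat u$ is an equilibrium if and only if, for each $t<T$, the position $\hat u_t$ maximizes*
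$$
H_t(v)=A_t\,b_t^\top v+B_t\,q_t(v)\qquad\text{over }v\in\mathcal V.
$$

*Proof.* The deviation changes $m_t$ by $h\,b_t^\top(v-\hat u_t)+o(h)$ and $y_t$ by $h(q_t(v)-q_t(\hat u_t))+o(h)$. By Lemma 4.3, it changes $J$ by $h(H_t(v)-H_t(\hat u_t))+o(h)$. ∎

### 5.2 Convergence of the discrete equilibria

**Theorem 5.3.** *Let $L$ be non-degenerate, $\mathcal T(x)=x$, and $F(x)=(x^+)^\beta$ with $\beta\ge\alpha>1$. Let $\rho$ be shift-invariant with $\varrho>0$. If $\beta>\alpha$, assume also that $\mathcal V$ is bounded, that $\mu^i_t>r$ for all $i$ and $t$, and that $d=1$ or $\mathcal V\subset\mathbb R^d_{\ge0}$.*

*Then deterministic $N$-period equilibria $u^N$ exist. Along a subsequence, they converge locally uniformly on $[0,T)$ to a bounded, continuous, deterministic equilibrium $\hat u$, and $J(t,x,u^N)\to J(t,x,\hat u)$ for all $t,x$.*

*Continuity and uniform convergence hold on all of $[0,T]$ if $\beta=\alpha$, or if $v\mapsto b_T^\top v$ has only one maximizer on $\mathcal V$. For $\beta>\alpha$, the latter holds whenever $\mathcal V$ is an interval or a box.*

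*Proof.* Here $J(t,x,u)=m_t(u)-\lambda_tg(y_t(u))$, where $g(y)=\varrho^\beta y^{\beta/\alpha}$ is $C^1$ on $[0,\infty)$.

The $u^N$ exist and are uniformly bounded. For bounded $\mathcal V$, this follows from Theorem 4.2. For $\beta=\alpha$, the investor at $t_n$ maximizes the integral over $I_n$ of $b_s^\top v-\lambda_{t_n}\varrho^\alpha q_s(v)$. Uniformly in $s$, $n$ and $N$, this integrand is bounded at any fixed $v$ and tends to $-\infty$ as $|v|\to\infty$.

The functions $t\mapsto y_t(u^N)$ are therefore uniformly Lipschitz, and they vanish at $T$. By the Arzelà-Ascoli theorem, we may pass to a subsequence along which they converge uniformly to some $y$. Put
$$
H_t(v)=b_t^\top v-\lambda_tg'(y_t)\,q_t(v).
$$

*Step 1: If $s_N\to t$ and $p_N:=u^N_{s_N}\to p$ along a further subsequence, then $p$ maximizes $H_t$ on $\mathcal V$.* Let $I$ be the period containing $s_N$, and let $\tau$ be its left endpoint. The investor at $\tau$ does not gain by replacing $p_N$ with $v\in\mathcal V$. By the mean value theorem, this reads
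$$
\int_Ib_s^\top(v-p_N)\,ds\le\lambda_\tau\,g'\big(y_\tau(u^N)+O(1/N)\big)\int_I\big(q_s(v)-q_s(p_N)\big)\,ds .
$$
Dividing by $|I|$ and letting $N\to\infty$ gives $H_t(v)\le H_t(p)$.

*Step 2: $H_t$ has exactly one maximizer $\hat u_t$ for $t<T$, and also for $t=T$ under the last hypothesis.* A maximizer exists by Step 1. If $g'(y_t)>0$, then $H_t$ is strictly concave. Otherwise $\beta>\alpha$, $y_t=0$ and $H_t(v)=b_t^\top v$. For $t=T$, uniqueness is then the hypothesis, and for $d=1$ it follows from $b_t>0$.

There remains the case $t<T$ and $\mathcal V\subset\mathbb R^d_{\ge0}$. Since $y_t=0$, we have $u^N\to0$ in $\mathcal L^\alpha((t,T])$. So $0$ is a cluster point of $(u^N_s)_N$ for some $s>t$. By Step 1, $0$ maximizes $H_s(v)=b_s^\top v$ on $\mathcal V$. As $b_s$ has positive entries, $\mathcal V=\{0\}$, and uniqueness is trivial.

*Step 3: Conclusion.* We argue as in Berge's maximum theorem. Let $t$ be as in Step 2, and let $s_N\to t$. Every cluster point of the bounded sequence $u^N_{s_N}$ maximizes $H_t$, so $u^N_{s_N}\to\hat u_t$. In particular, $\hat u$ is bounded. Since $H$ is jointly continuous, every cluster point of $\hat u_{s_N}$ maximizes $H_t$ as well, so $\hat u_{s_N}\to\hat u_t$. Thus $\hat u$ is continuous, and $u^N_{s_N}-\hat u_{s_N}\to0$ along every such sequence. This gives uniform convergence on compact sets.

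By bounded convergence, $m_t(u^N)\to m_t(\hat u)$ and $y_t=y_t(\hat u)$. Hence the values converge, and $H_t$ is the function in Lemma 5.2. So $\hat u$ is an equilibrium. ∎

**Remark 5.4.** In fact the whole sequence converges. For $\beta=\alpha$, the function $H_t$ does not depend on $y$. For $\beta>\alpha$, let $(u,y)$ and $(\tilde u,\tilde y)$ be two limits. Adding their optimality inequalities and using that $g'$ is strictly increasing gives $(y_t-\tilde y_t)(q_t(u_t)-q_t(\tilde u_t))\le0$. So $(y_t-\tilde y_t)^2$ is non-decreasing. It vanishes at $T$, hence $y=\tilde y$, and $u=\tilde u$ by Step 2.

For general rewards and penalties we obtain weak convergence.

**Theorem 5.5.** *Let $\alpha>1$ and $\varrho\ge0$. If $\mathcal V$ is unbounded, assume that $L$ is non-degenerate, $\mathcal T'(\infty)=0$, $\lambda$ is constant, $0\in\mathcal V$, and $\varrho>0$ in the cash-invariant case. Then there are deterministic equilibria $u^N$ that converge weakly in $\mathcal L^\alpha$, along a subsequence, to a deterministic strategy $\hat u$ with*
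$$
\limsup_NJ(t,x,u^N)\le J(t,x,\hat u)\qquad\text{for all }t,x.
$$
*If moreover $\hat u$ is continuous, $\mathcal T(x)=x$, $F(x)=(x^+)^\alpha$ and $\rho$ is shift-invariant, then $\hat u$ is an equilibrium.*

*Proof.* By (4.1) and Theorem 4.2, the $u^N$ exist for large $N$. We show that they can be chosen bounded in $\mathcal L^\alpha$. Only unbounded $\mathcal V$ needs an argument.

Suppose first that $\mathcal T$ is constant, or that $\kappa=1$ and $F'(0)>0$. If all later positions are zero, the tangents of $\mathcal T$ and $F$ at $0$ give, for large $N$,
$$
f(v)-f(0)\le\big(\mathcal T'(0)K-\lambda F'(0)(\varrho-\kappa K)\big)\,w(v)\le0 .
$$
So we may take $u^N=0$. (The same effect is known for mean-standard deviation investors [KS].)

Otherwise $\mathcal T$ is non-constant and $F(\varrho w-\kappa m)\ge F(0)$ for all $m$ and $w\ge0$. Comparison with the zero position gives $J(t_n,x,u^N)\ge J(t_{n+1},x,u^N)$ for each $n$. Hence $\mathbb E\,\mathcal T(G_0(u^N))\ge\mathcal T(0)$. By (3.2) and Lemma 4.4 with $k=C_0T^{1-1/\alpha}$, the sequence $w_0(u^N)$ is bounded, and so is $\|u^N\|_{\mathcal L^\alpha}$.

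By reflexivity, a subsequence converges weakly to some $\hat u$. The limit is $\mathcal V$-valued because $\mathcal V$ is closed and convex. We have $m_t(u^N)\to m_t(\hat u)$ and $\liminf w_t(u^N)\ge w_t(\hat u)$. The concave function $w\mapsto\mathbb E\,\mathcal T(m+wZ)$ is largest at $w=0$ by Jensen's inequality. So the continuous function $\Phi_t$ is non-increasing in $w$, and the asserted inequality follows.

In the last claim, $\mathcal V$ is bounded, since $\mathcal T'(\infty)\neq0$. Step 1 of the preceding proof applies unchanged with $H_t(v)=b_t^\top v-\lambda_t\varrho^\alpha q_t(v)$, and gives $H_t(u^N_t)\to\max_{\mathcal V}H_t$ for all $t$. The functional $u\mapsto\int_0^TH_t(u_t)\,dt$ is concave and continuous, hence weakly upper semicontinuous. Therefore $\hat u_t$ maximizes $H_t$ for almost every $t$, and by continuity for every $t$. Lemma 5.2 concludes the proof. ∎

### 5.3 The extended HJB equation

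We have not needed an HJB equation, but it can be read off. In the setting of Lemma 5.2, let $\lambda\in C^1$ and $V(t)=J(t,x,\hat u)$. The chain rule gives $V'(t)=-\lambda_t'F(\varrho w_t(\hat u)-\kappa m_t(\hat u))-H_t(\hat u_t)$. So $\hat u$ is an equilibrium exactly when
$$
V'(t)+\lambda'_tF\big(\varrho w_t(\hat u)-\kappa m_t(\hat u)\big)+\sup_{v\in\mathcal V}H_t(v)=0\qquad(t<T).
$$
Together with $V(T)=\mathcal T(0)-\lambda_TF(0)$, this is the extended HJB equation of [FS] for value functions that do not depend on wealth.

## 6 Conclusion

For deterministic strategies, the criterion (1.1) is a continuous function of a location and a scale. Under Assumption 3a or 3b, each step of the backward induction reduces to maximizing it over a compact set. In the setting of Theorem 5.3, the limit of the accumulated scale determines the limit of the controls, so no regularity estimate for the controls is required.

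## A Comparison of the assumptions and counterexamples

In Examples A.1–A.3 we take $T=N=1$ and $r=0$. Unless stated otherwise, $\mathcal T(x)=-\log(1+e^{-x})$. This function is increasing, strictly concave and 1-Lipschitz, with $\mathcal T'(\infty)=0$.

**Existence.** Theorem 4.4 of [FS] is stated for unit step size under one of their Assumptions 4a–4d. Their 4a is our 3a. Each of 4b–4d includes $\alpha>1$ and $\mathcal T'(\infty)=0$. Each also implies non-degeneracy: 4b has $d=1$, 4d has $\alpha=2$, and in 4c the support of $\tilde\sigma$ contains a cap or $d+1$ affinely independent points.

For shift-invariant $\rho$, their 4c and 4d include $\varrho>0$, which gives (i). For cash-invariant $\rho$, the inequality $\max_s|b_s|<\varrho\min_s\Sigma_s$ in 4b gives (ii). Two situations remain:

- $\rho$ is cash-invariant, $d\ge2$, and their bound on the drift holds although $\varrho\le K$;
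- $\rho$ is shift-invariant, $d=1$ and $\varrho<0$.

Case (iii) covers both when $F$ is bounded below and $\mathcal T$ is non-constant. Without a further condition, the printed statement is false in both.

**Example A.1.** Let $\alpha=d=2$, $R=\mathrm{Id}$, $\mu=(1,1)^\top$ and $\mathcal V=\mathbb R^2$. Let $\sigma$ have diagonal entries $1$ and off-diagonal entries $0.1$. Take $F(x)=x$, $\lambda=20$, and Value at Risk at the level for which $\varrho=1.2$. Assumption 4d of [FS] asks that $\varrho$ times the least eigenvalue of $\sigma$ exceed $\max_i|\mu^i|$, and indeed $1.2\cdot0.9>1$. For $v=(k,k)$ with $k>0$, we have $m(v)=2k$, $w(v)=1.1\sqrt2\,k<1.6k$ and $D(v)<-0.13k$. Thus $f(v)\ge\mathcal T(0)-1.6k+2.6k\to\infty$.

**Example A.2.** Let $d=1$, and let $L$ be symmetric with $1<\alpha<2$. Take $\sigma=1$, $\mu=0$, $F(x)=x$, $\lambda=2$ and $\rho(Y)=-\mathbb E|Y-\mathbb EY|$. Then $f(v)\ge f(0)+|v|\,\mathbb E|Z|$. For $\mathcal V=\mathbb R$, Assumption 4b of [FS] holds and the supremum is infinite.

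**Uniqueness.** Non-degeneracy and the conditions on $\varrho$ in part 2 of Theorem 4.2 do not appear in the statement of [FS, Theorem 4.4]. None of them can be dropped.

**Example A.3.**

- In Example A.2, where $\varrho<0$, take $\mathcal V=[-1,1]$. Then $f$ is even and $0$ is not a maximizer, so there are at least two maximizers.
- Let $d=2$, $1<\alpha<2$, $\mu=0$, $\varrho\ge0$ and $\mathcal V=[-1,1]^2$, and let $\tilde\sigma$ be uniform on $\{\pm e_1\}$. Every $v\in\mathcal V$ with $(\sigma v)_1=0$ is optimal.
- Let $d=1$, $\sigma=1$ and $\mathcal V=[0,1]$. If $\rho\equiv0$, $\mu=0$ and $\mathcal T(x)=x$, then $f$ is constant for every $F$. The same holds if $\mathcal T$ is constant, $\rho$ is cash-invariant and $\mu=\varrho>0$.

**Convergence.** Theorem 5.5 adds to [FS, Theorem 5.8] the hypotheses $\varrho\ge0$ and, for unbounded $\mathcal V$, $0\in\mathcal V$. The original proof uses both, in its Proposition 4.12 and Lemma B.1.

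Theorem 5.3 drops the isotropy, the scalar volatility and the $C^1$ coefficients of [FS, Theorems 5.9 and 5.13]. It assumes $\varrho>0$, which the original proof also uses. For $\varrho\le0$ the penalty vanishes, and on a compact interval or box the equilibrium is constantly the upper corner. The original proof maximizes over a box. For general convex sets, some condition at $T$ is needed.

**Example A.4.** Let $T=1$, $r=0$, $\alpha=d=2$, $\sigma=R=\mathrm{Id}$, $\lambda=1$, $\mathcal T(x)=x$ and $\beta=10$, and let $\rho$ be the standard deviation. Take
$$
\mathcal V=\{(1+z,1-z):|z|\le1\},\qquad\mu_t=(2+\phi_t,\,2-\phi_t),\qquad\phi_t=(1-t)^3\sin\tfrac1{1-t}.
$$
With $\phi_1=0$, the drift is $C^1$ and exceeds $r$. By the proof of Theorem 5.3, any limit of discrete equilibria has $z_t$ equal to the projection of $\phi_t/(10y_t^4)$ onto $[-1,1]$ for $t<1$, where $2(1-t)\le y_t\le4(1-t)$. So $z_t$ takes both values $\pm1$ arbitrarily close to $t=1$, and no limit is continuous on $[0,1]$.
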